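\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\vres}{\boldsymbol{v}^{\phi}_{\mathrm{res}}}

\title{A Short Proof of the Residual Signal Bound\\ for Random-Projection Activation Steering}
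\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steering method HiDRA of Pham et al.\ rests on a lower bound showing that LeakyReLU random features detect a variance gap between two classes of activations. Its proof uses two structure theorems for reproducing kernel Hilbert spaces, derivatives of the folded normal mean, and Isserlis' theorem. We obtain the bound, with the same constants, using none of these. The main step is to multiply two coupled Gaussian variables by the sign of the narrower one. Our proof also accounts for the directions on which the regularity assumption fails, which the original argument omits. This makes the theorem's ``high probability'' requirement explicit: with $m$ random features, probability $e^{-m/700}$ is enough, whereas at probability $2^{-m}$ the bound can be false.
\end{abstract}

\section{Introduction}

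Activation steering changes the behavior of a language model by adding a vector to its hidden states. A common choice is the difference-in-means (DiM) vector between two classes of activations \cite{rimsky}, which vanishes when the classes differ only in spread. Pham, Do, Abdullaev, Nguyen and Than \cite{hidra} therefore compute DiM after a random LeakyReLU lift. Their main theorem \cite[Theorem~3.5]{hidra} bounds the nonlinear part of the lifted vector from below in terms of the total variance gap.

Their proof compares the classes along one random direction and then averages over directions. We keep this plan and replace the argument at each step. In particular, we average absolute values rather than squares. The variance gap then appears directly as an expectation, and the constant improves enough to absorb the directions where the comparison is unavailable.

\textbf{Contributions.}
\begin{enumerate}
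\item We give a short, self-contained proof of the bound of \cite{hidra}, by way of a sharper linear inequality (Theorem~\ref{thm:main}).
\item The original statement refers to a high probability event without saying how high. We show that probability $e^{-m/700}$ suffices, and that this is optimal up to the constant in the exponent (Proposition~\ref{prop:counter}).
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:background} recalls the setting and Section~\ref{sec:theory} states the results. Section~\ref{sec:analysis} examines the probability requirement and compares the two proofs. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude. All proofs are in Appendix~\ref{app:proofs}.

\textbf{Notation.} Vectors are bold and $c\in\{A,B\}$ indexes the classes. We write $\E_c$ for expectation over an activation $\bx$ of class $c$, and drop the layer index. Throughout, $\ba\sim\N(0,I_d)$, $Z\sim\N(0,1)$, and $\beta:=\E|Z|=\sqrt{2/\pi}$.

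\section{Background}\label{sec:background}

The model, assumption and feature map below are those of \cite[Definition~3.2, Assumption~B.4, Section~3.4]{hidra}.

\subsection{Superposition Model and Regular Directions}

\begin{definition}[Gaussian superposition model]\label{def:model}
Fix unit vectors $\bv_1,\dots,\bv_n\in\mathbb{R}^d$, where $n>d$. An activation of class $c$ is
$\bx=\sum_k f_k\bv_k+\boldsymbol{\varepsilon}$, where the variables $f_k\sim\N(\mu_k^c,\sigma_{c,k}^2)$ and $\boldsymbol{\varepsilon}\sim\N(0,\sigma^2I_d)$ are independent.
\end{definition}

The DiM vector and the total variance gap are
\[
\br:=\E_A[\bx]-\E_B[\bx],\qquad \Delta_\sigma:=\sum_k(\sigma_{A,k}^2-\sigma_{B,k}^2).
\]
For fixed $\ba$, the projection $\ba^\top\bx$ is Gaussian in each class. Call its mean $\mu_c(\ba)$ and its standard deviation $\tau_c(\ba)$. Then $\mu_A(\ba)-\mu_B(\ba)=\ba^\top\br$, and the projected variance gap is a quadratic form with mean $\Delta_\sigma$:
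\begin{equation}\label{eq:Q}
Q(\ba):=\tau_A(\ba)^2-\tau_B(\ba)^2=\sum_k(\sigma_{A,k}^2-\sigma_{B,k}^2)(\ba^\top\bv_k)^2,
\qquad \E Q=\Delta_\sigma .
\end{equation}
Given $S,\Sigma>0$, put $\kappa':=\frac{\beta}{2\Sigma}e^{-S^2/2}$ and define the set of \emph{regular directions}
\[
\G:=\{\ba:\ |\mu_c(\ba)|\le S\,\tau_c(\ba)\ \text{ and }\ \tau_c(\ba)\le\Sigma\ \text{ for } c=A,B\}.
\]

\begin{assumption}[Projection regularity]\label{ass:reg}
Independent directions $\ba_1,\dots,\ba_m\sim\N(0,I_d)$ all lie in $\G$ on an event $\Omega$ of probability at least $1-\delta$.
\end{assumption}

\subsection{LeakyReLU Feature Map}

For $s\in(0,1)$, let $\sigma_s(t)=\frac{1+s}{2}t+\frac{1-s}{2}|t|$. Let $\HH$ be the reproducing kernel Hilbert space (RKHS) of $k(\bx,\by)=\E_{\ba}[\sigma_s(\ba^\top\bx)\sigma_s(\ba^\top\by)]$, with feature map $\phi$. The two summands of $\sigma_s$ define kernels $k_{\mathrm{lin}},k_{\mathrm{res}}$ and spaces $\HH_{\mathrm{lin}},\HH_{\mathrm{res}}$ in the same way. The \emph{residual signal} $\vres$ is the component of $\E_A[\phi(\bx)]-\E_B[\phi(\bx)]$ in $\HH_{\mathrm{res}}$.

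\section{Lower-Bounding the Residual Signal}\label{sec:theory}

We (i) write the residual norm as an average over directions, (ii) compare the classes along a regular direction, and (iii) take the average.

\subsection{Setup: From the RKHS Norm to a Gaussian Average}

Let $g_c(\ba):=\E_c|\ba^\top\bx|$. The next identity is from \cite[Lemma~3.4]{hidra}. Appendix~\ref{app:norm} reproves it from the orthogonality of odd and even functions.

\begin{lemma}[Residual norm]\label{lem:norm}
We have $\HH=\HH_{\mathrm{lin}}\oplus\HH_{\mathrm{res}}$ orthogonally, and
$\|\vres\|_{\HH}^2=\frac{(1-s)^2}{4}\,\E_{\ba}[(g_A-g_B)^2]$.
\end{lemma}

\subsection{Comparing the Classes Along One Direction}

The following lemma is the main step. Its proof, in Appendix~\ref{app:sign}, uses that $|y|\ge\xi y$ for $\xi=\pm1$, with equality when $\xi$ is the sign of $y$.

\begin{lemma}[Sign comparison]\label{lem:sign}
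For every $\ba\in\G$,
\[
\kappa'\,|Q(\ba)|\;\le\;|g_A(\ba)-g_B(\ba)|+|\ba^\top\br| .
\]
\end{lemma}

\subsection{Averaging Over Directions}

It remains to see that irregular directions carry little of $\E|Q|$. This follows from a classical type of moment comparison, proved directly in Appendix~\ref{app:quad}.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Every quadratic form $Q$ in $\ba$ satisfies $\E[Q^2]\le6\,(\E|Q|)^2$.
\end{lemma}

\begin{theorem}[Residual signal bound]\label{thm:main}
In the setting of Definition~\ref{def:model} and Assumption~\ref{ass:reg}, let $\eta:=1-(1-\delta)^{1/m}$. Then
\begin{equation}\label{eq:linear}
\tfrac{2}{1-s}\,\|\vres\|_{\HH}\;\ge\;\bigl(1-\sqrt{6\eta}\bigr)\,\kappa'\,|\Delta_\sigma|-\beta\,\|\br\| .
\end{equation}
In particular, as soon as $1-\delta\ge e^{-m/700}$,
\begin{equation}\label{eq:main}
\|\vres\|_{\HH}^2\;\ge\;\frac{(1-s)^2(\kappa')^2}{8}\,\Delta_\sigma^2-\frac{(1-s)^2}{4}\,\|\br\|^2 .
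\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the conclusion of \cite[Theorem~3.5]{hidra}, with the same $\kappa'$. Appendix~\ref{app:main} contains the proof.

\begin{remark}[Admissible failure probabilities]
The requirement on $\delta$ holds for every $m$ if $\delta\le10^{-3}$, and for $m\ge36$ if $\delta\le0.05$. For $m\ge4096$, which covers all widths reported in \cite{hidra}, it holds for every $\delta\le0.99$.
\end{remark}

\begin{remark}[Finitely many features]
Square Lemma~\ref{lem:sign}, use $(p+q)^2\le2p^2+2q^2$, and average over the sampled directions. For every $\delta$, this gives the finite-width analogue of \eqref{eq:main} on $\Omega$:
\[
\frac1m\sum_j\bigl(g_A(\ba_j)-g_B(\ba_j)\bigr)^2\;\ge\;
\frac{(\kappa')^2}{2}\Bigl(\frac1m\sum_jQ(\ba_j)\Bigr)^2-\frac1m\sum_j(\ba_j^\top\br)^2 .
\]
\end{remark}

\section{Analysis of the Statement and the Proof}\label{sec:analysis}

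\subsection{Can the Failure Probability Be Arbitrary?}

Neither side of \eqref{eq:main} depends on the sampled directions, so $\Omega$ matters only through what it says about the measure of $\G$. The argument in \cite[Appendix~B.5]{hidra} derives an inequality from regularity and then integrates it over all $\ba$. However, $\tau_c(\ba)$ is unbounded unless it vanishes identically, so irregular directions have positive probability. They cannot be ignored, as the example in Appendix~\ref{app:counter} shows.

\begin{proposition}[A probability requirement is necessary]\label{prop:counter}
For each $m\ge1$, there is an instance of Definition~\ref{def:model} and Assumption~\ref{ass:reg} with $1-\delta=2^{-m}$ for which \eqref{eq:main} fails.
\end{proposition}

Any correct proof of \eqref{eq:main} must therefore quantify the words ``high probability''. The best possible threshold lies between $2^{-m}$ and $e^{-m/700}$.

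\subsection{Which Steps Become Simpler?}

The original proof has three technical components.
\begin{enumerate}
\item It computes the residual norm with Aronszajn's sum-of-kernels theorem and the minimum-norm representation of \cite{bach}, and verifies that a candidate is the minimizer. Here the residual signal is just the even part of a function.
\item It differentiates the folded normal mean in both parameters, splits $g_A-g_B$ into two increments, and bounds the derivatives at intermediate points. Here a single expectation handles both parameters.
\item It expands $\E[Q^2]$ over pairs of latent features by Isserlis' theorem and shows that a tensor Gram matrix is positive semidefinite. Here this is replaced by $\E|Q|\ge|\E Q|$.
\end{enumerate}
Lemma~\ref{lem:quad} serves only to handle the irregular directions. If one disregards them as the original does, \eqref{eq:main} follows from averaging Lemma~\ref{lem:sign} and applying Lemma~\ref{lem:norm}.

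\section{Related Work}\label{sec:related}

\textbf{Feature-space steering.} The closest work is \cite{hidra}, to which the model, the bound \eqref{eq:main} and the direction-by-direction plan are due. We know of no other proof of that bound. The same authors later connected kernel steering with maximum mean discrepancy \cite{kas,gretton}. In that language, $\|\vres\|_{\HH}$ is the discrepancy between the classes for $k_{\mathrm{res}}$. Viewing a random feature map as a function of the random weight is standard \cite{cho,bach}.

\textbf{Gaussian inequalities.} The proof of Lemma~\ref{lem:sign} is the supporting-plane inequality for the convex function $(\mu,\tau)\mapsto\E|\mu+\tau Z|$. Functions of this kind are support functions of the Gaussian zonoids studied by Mathis \cite{mathis}. With a larger constant, Lemma~\ref{lem:quad} is a well-known consequence of hypercontractivity \cite[Chapter~5]{janson}, and the rotation in our proof of it is the usual Gaussian decoupling device \cite{arcones}. We invoke no result from these works.

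\section{Concluding Remarks}\label{sec:conclusion}

The residual signal bound follows from one comparison of coupled Gaussians and an average over directions. Averaging before squaring preserves the original constants while accounting for irregular directions. We have not optimized the constant $700$, and we do not locate the exact threshold between $2^{-m}$ and $e^{-m/700}$.

\begin{thebibliography}{9}
\bibitem{kas} L.~U. Abdullaev, M.-H. Pham, B.~Do, K.~Than, and T.~M. Nguyen. Kernelized activation steering. arXiv:2610.01062, 2026.
\bibitem{arcones} M.~A. Arcones and E.~Gin\'e. On decoupling, series expansions, and tail behavior of chaos processes. \emph{Journal of Theoretical Probability}, 6, 1993.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem{cho} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. In \emph{Advances in Neural Information Processing Systems}, 2009.
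\bibitem{gretton} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{mathis} L.~Mathis. Gaussian zonoids, Gaussian determinants and Gaussian random fields. arXiv:2203.00651, 2022.
\bibitem{hidra} M.-H. Pham, B.~Do, L.~Abdullaev, T.~M. Nguyen, and K.~Than. High-dimensional random projection for activation steering in language models. arXiv:2606.15092, 2026.
\bibitem{rimsky} N.~Rimsky, N.~Gabrieli, J.~Schulz, M.~Tong, E.~Hubinger, and A.~Turner. Steering Llama 2 via contrastive activation addition. In \emph{Proceedings of ACL}, 2024.
\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

\begin{proof}
Identify $\phi(\bx)$ with the function $\ba\mapsto\sigma_s(\ba^\top\bx)$ in $L^2(\N(0,I_d))$. This preserves inner products by the definition of $k$, so it identifies $\HH$ with the closed span of these functions. The two summands of $\phi(\bx)$,
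\[
\tfrac{1+s}{2}\,\ba^\top\bx=\tfrac12\bigl(\phi(\bx)-\phi(-\bx)\bigr),\qquad
\tfrac{1-s}{2}\,|\ba^\top\bx|=\tfrac12\bigl(\phi(\bx)+\phi(-\bx)\bigr),
\]
lie in $\HH$ and generate $\HH_{\mathrm{lin}}$ and $\HH_{\mathrm{res}}$. The first is odd in $\ba$ and the second is even, so these spaces are orthogonal. Class means exist because $\|\phi(\bx)\|_{\HH}\le\|\bx\|$. Taking them in the second summand gives $\vres=\frac{1-s}{2}(g_A-g_B)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

\begin{proof}
Fix $\ba\in\G$ and omit it from $\mu_c,\tau_c,g_c$. By symmetry assume $\tau_A\ge\tau_B$, and write $\mu_B=t\tau_B$ with $|t|\le S$. Put $X_c:=\mu_c+\tau_cZ$, so that $g_c=\E|X_c|$, and let $\xi:=\operatorname{sign}(Z+t)$. Then $\xi X_B=|X_B|$, $\xi X_A\le|X_A|$, and
\[
\E[\xi Z]=2\int_{-t}^{\infty}\frac{z\,e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\beta e^{-t^2/2}\ge2\Sigma\kappa'\ge(\tau_A+\tau_B)\,\kappa' .
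\]
Therefore
\[
g_A-g_B\;\ge\;\E[\xi(X_A-X_B)]\;=\;(\tau_A-\tau_B)\,\E[\xi Z]+(\mu_A-\mu_B)\,\E[\xi]\;\ge\;\kappa'(\tau_A^2-\tau_B^2)-|\ba^\top\br| .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

\begin{proof}
After a rotation, $Q(\ba)=\sum_i\lambda_ia_i^2$. If $\bu,\bw$ are independent standard Gaussian vectors, so are $(\bu\pm\bw)/\sqrt2$. Hence
\[
Y:=\sum_i\lambda_iu_iw_i=\tfrac12\Bigl[Q\Bigl(\tfrac{\bu+\bw}{\sqrt2}\Bigr)-Q\Bigl(\tfrac{\bu-\bw}{\sqrt2}\Bigr)\Bigr]
\]
is half the difference of two independent copies of $Q$. It follows that $\operatorname{Var}Q=2\,\E[Y^2]=2\|\bl\|^2$ and $\E|Q|\ge\E|Y|$. Given $\bu$, the variable $Y$ is a centered Gaussian, so Jensen's inequality for the norm gives
\[
\E|Y|=\beta\,\E\bigl\|(\lambda_i|u_i|)_{i\le d}\bigr\|\ge\beta^2\|\bl\| .
\]
Thus $\|\bl\|\le\frac\pi2\E|Q|$, and $\E[Q^2]=(\E Q)^2+2\|\bl\|^2\le(1+\pi^2/2)(\E|Q|)^2\le6\,(\E|Q|)^2$.
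\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume $6\eta<1$, since otherwise \eqref{eq:linear} is trivial. By independence $\PP[\ba\in\G]^m\ge1-\delta$, so $\PP[\ba\notin\G]\le\eta$. Cauchy--Schwarz and Lemma~\ref{lem:quad} give $\E[|Q|\mathbf{1}_{\G^c}]\le\sqrt{6\eta}\,\E|Q|$, and \eqref{eq:Q} gives $\E|Q|\ge|\Delta_\sigma|$. Put $D:=\frac{2}{1-s}\|\vres\|_{\HH}$. Applying Lemma~\ref{lem:sign} and then Lemma~\ref{lem:norm},
\[
\bigl(1-\sqrt{6\eta}\bigr)\kappa'|\Delta_\sigma|
\;\le\;\kappa'\,\E\bigl[|Q|\mathbf{1}_{\G}\bigr]
\;\le\;\E|g_A-g_B|+\E|\ba^\top\br|
\;\le\;D+\beta\|\br\| ,
\]
which is \eqref{eq:linear}. If $1-\delta\ge e^{-m/700}$, then $\eta\le1/700$, so $(1-\sqrt{6\eta})^2>0.82$. Since $1+\beta^2<1.64$, Cauchy--Schwarz yields
\[
0.82\,(\kappa')^2\Delta_\sigma^2\;\le\;(D+\beta\|\br\|)^2\;\le\;1.64\,\bigl(D^2+\|\br\|^2\bigr).
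\]
So $D^2\ge\frac12(\kappa')^2\Delta_\sigma^2-\|\br\|^2$, and multiplying by $(1-s)^2/4$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Take $d=1$, $n=2$, $\bv_1=\bv_2=1$ and all latent means zero. Choose the variances so that the activation has law $\N(0,1)$ in class $A$ and $\N(0,\rho^2)$ in class $B$, where $\rho=0.99$. Let $S=0.1$ and $\Sigma=0.68$. Then $\G=[-0.68,0.68]$ has Gaussian measure above $1/2$, so Assumption~\ref{ass:reg} holds with $1-\delta=2^{-m}$.

Here $\br=0$, $\Delta_\sigma=1-\rho^2$ and $g_A(a)-g_B(a)=\beta(1-\rho)|a|$. By Lemma~\ref{lem:norm}, the right side of \eqref{eq:main} divided by the left side equals
\[
\frac{(\kappa')^2(1-\rho^2)^2}{2\beta^2(1-\rho)^2}=\frac{e^{-S^2}(1+\rho)^2}{8\Sigma^2}>1.05 .\qedhere
\]
\end{proof}

\end{document}
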